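\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tn}{\tilde\nabla}
\newcommand{\jv}{\langle v\rangle}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\title{JKO for Landau converges: error estimates for the scheme\\ and its particle method with Coulomb interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
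\maketitle

\begin{abstract}
We prove that the JKO scheme in the Landau metric, and the variational particle method that Huang and Wang built on it, converge to the homogeneous Landau equation with Coulomb interaction. The data may be far from equilibrium, and neither the entropy nor the kernel is regularized. For the scheme with step $\tau$ and optimization errors $\eps_n$, the squared $L^1$ error is at most $C(\min\{\tau^2,\tau^{-1}\}+\sum_n\eps_n)$, uniformly in time. First order in $\tau$ is optimal. The proof uses no geodesic convexity and no regularity of the iterates. For the method with $N$ particles, which are reused for training at every step, the error on a bounded time interval is $O(\tau+N^{-1/3}+\sqrt{b/N})$ plus the approximation and training errors. Here $b$ is the description length of the networks, which are assumed bounded in $C^1$. The key observation is that the entropy computed by the method is exactly the normalized logarithm of an $N$-particle density.
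\end{abstract}

\section{Introduction}
Collisions in a spatially homogeneous plasma are described by the Landau equation
\begin{equation}\label{landau}
\partial_tf=Q(f,f)=\nabla\cdot\int_{\R^3}A(v-v_*)\,(f_*\nabla f-f\nabla_*f_*)\rd v_*\,,\qquad A(z)=\frac{\Pi(z)}{|z|}\,.
\end{equation}
Here $\Pi(z)$ projects onto $z^\perp$ and a star denotes evaluation at $v_*$. In nondivergence form, $Q(u,w)=(A*u):\nabla^2w+8\pi uw$. The equation conserves mass, momentum and energy, and dissipates $H(f)=\int f\log f$.

Global weak solutions were constructed by Villani \cite{Vil}. Carrapatoso, Desvillettes and He \cite{CDH} obtained their rate of relaxation, and Guillen and Silvestre \cite{GS} proved that smooth solutions exist for all time. Carrillo, Delgadino, Desvillettes and Wu \cite{CDDW} introduced a metric $d_L$ for which \eqref{landau} is formally the gradient flow of $H$; see also \cite{DH}. This suggests the Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO}
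\begin{equation}\label{jko}
f^{n+1}\in\operatorname*{arg\,min}_\mu\Big[H(\mu)+\frac1{2\tau}d_L^2(f^n,\mu)\Big]\,.
\end{equation}
Huang and Wang \cite{HW} turned \eqref{jko} into a particle method, in which a neural network is trained on the current particles and then moves them. With collision strength $C_\gamma$ and time step $\Delta t$, their scheme corresponds to $\tau=C_\gamma\Delta t$. It is intended for stiff problems and long times \cite{HW,HW3}. They derived first-order consistency formally, and left open how optimization errors propagate from step to step.

Existing results do not give an error estimate for either scheme. In \cite{CDDW}, minimizing movements are analyzed by compactness and for a mollified entropy. The error bounds of \cite[Chapter 4]{AGS} and the analysis of inexact steps in \cite{DNV} rest on convexity, which is not known for $d_L$. The expansion of the Wasserstein JKO scheme in \cite{HH} assumes smoothness of the discrete flow. For the related score-based methods, relative entropy estimates compare two densities, given the error in the score \cite{HW2,IHW,Ilin}. With finitely many deterministic particles, the blob method \cite{CHWW} was shown to converge to a regularized equation in \cite{CDW}. The closest result is due to Kim, Lee and Son \cite{KLS}. They prove convergence of a different method, which alternates kernel score matching with particle transport, for small perturbations of a Maxwellian. Rates for Kac's stochastic particle system, in which nothing is learned, are given in \cite{FW}.

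In this paper, we prove error estimates at both levels. Theorem~\ref{thm1} treats \eqref{jko} with inexact minimization, for all times and all step sizes, and shows that its order is exactly one. Theorem~\ref{thm2} treats the particle formulation \cite[Problem 3]{HW} with an arbitrary optimizer.

There are two main ideas. First, we never use optimality conditions for the computed step. From the exact solution we build an approximate solution of the Hamilton--Jacobi equation derived formally in \cite[Section 2.2]{HW}. It turns the JKO objective into a relative entropy plus a square, so that comparison with one explicit flow bounds the error. Second, the log-determinants carried by the particles add up to the log-determinant of the whole $N$-particle flow. Therefore a small \emph{computed} relative entropy forces the particles to behave like an independent sample. The probability of an exception is exponentially small, and survives a union bound over every sequence of networks that the optimizer might return.

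Several ingredients are borrowed. Relative entropy was used for the stability of \eqref{landau} by Tabary \cite{Tab}, who identified its quadratic error term, and with large deviation bounds for mean-field limits by Jabin and Wang \cite{JW}. Completing the square with a Hamilton--Jacobi equation is the verification argument of optimal control. Our change of measure is of the type of Jarzynski's identity \cite{Jar}, and the union bound follows the description length principle \cite{BC}. Close pairs of particles are controlled in the manner of Hauray \cite{Hau}.

Section~\ref{sec2} formulates the two schemes, states the theorems and gives the comparison principle. Sections~\ref{sec3} and \ref{sec4} contain the proofs, and Section~\ref{sec5} discusses their scope. Estimates on the exact solution and two lemmas are proved in the appendices.

\section{Variational formulation and main results}\label{sec2}
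\subsection{Setting}
We normalize $\int(1,v,|v|^2)f_0\rd v=(1,0,3)$, so that the equilibrium is the standard Gaussian $M$. The solution of \eqref{landau} is $f_t$. We use the following assumptions.
\begin{itemize}
\item[(A.1)] $0\le f_0\le Ce^{-\beta_0|v|^2}$ for some $\beta_0>0$, and $|\nabla^jf_0|\le C_{j,q}f_0^q$ for all $j\ge1$ and $0<q<1$.
\item[(A.2)] $f_0>0$, and $\nabla\log f_0+2\beta_1v$ is bounded with all its derivatives for some $\beta_1>0$.
\end{itemize}
Note that (A.2) implies (A.1). Assumption (A.1) allows every finite mixture of Gaussians, as well as the usual compactly supported bump functions. Assumption (A.2) allows finite mixtures of Maxwellians with a common temperature, and $f_0=Me^\psi$ with any $\psi\in C_b^\infty$.

Write $z=v-v_*$, $t_n=n\tau$ and $I_n=[t_n,t_{n+1}]$. For a vector field $s$ and a function $\varphi$, let
\[
\G s=|z|^{-1/2}\Pi(z)(s-s_*)\,,\qquad \tn\varphi=\G\nabla\varphi\,,\qquad k_s=A(z)(s-s_*)\,,
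\]
all set to zero at $z=0$. For a symmetric kernel $a$, let $a[\mu,\nu]=\iint a\rd\mu\rd\nu_*$ and $a[\mu]=a[\mu,\mu]$. Let $(V,W)_\mu=\frac12\iint V\cdot W\rd\mu\rd\mu_*$, with norm $\|\cdot\|_\mu$. The dual norm of $C_b^k$ is $\|\cdot\|_{-k}$; thus $\|\cdot\|_{-1}$ is the bounded Lipschitz norm. The Hellinger distance $h(\mu,g)=\|\sqrt\mu-\sqrt g\|_{L^2}$ and the relative entropy $H(\mu|g)=\int\mu\log(\mu/g)$ satisfy
\[
\tfrac14\|\mu-g\|_{L^1}^2\le h(\mu,g)^2\le H(\mu|g)\,.
\]
Finally, $\chi_\rho=\chi(|z|/\rho)$ is a smooth cutoff with values in $[0,1]$, equal to $1$ for $|z|\le\rho$ and to $0$ for $|z|\ge2\rho$.

A pair $(\mu_t,V_t)$ is an \emph{admissible curve} if $\mu_t$ is a weakly continuous family of probability measures with bounded second moments, $\int\|V_t\|_{\mu_t}^2\rd t<\infty$, and
\begin{equation}\label{CE}
\ddt\int\varphi\rd\mu_t=\int\partial_t\varphi\rd\mu_t+(\tn\varphi,V_t)_{\mu_t}
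\end{equation}
for test functions $\varphi$. As in \cite{CDDW}, $d_L^2$ is the infimum of $\int_0^1\|V_t\|^2_{\mu_t}\rd t$ over admissible curves with given endpoints. Since $|\tn\varphi|\le|z|^{1/2}\|\nabla^2\varphi\|_\infty$, a cutoff argument extends \eqref{CE} to all $\varphi$ with $\partial_t\varphi$ and $\nabla^2\varphi$ bounded and continuous. In particular, admissible curves conserve energy.

\subsection{The inexact JKO scheme}
\begin{problem}[inexact JKO scheme]\label{prob1}
Set $f^0=f_0$. Given $f^n$ and $\eps_n\ge0$, find $f^{n+1}$ with
\[
H(f^{n+1})+\frac1{2\tau}d_L^2(f^n,f^{n+1})\le\inf_\mu\Big[H(\mu)+\frac1{2\tau}d_L^2(f^n,\mu)\Big]+\eps_n\,.
\]
\end{problem}

\begin{theorem}\label{thm1}
Let $\eps=\sum_n\eps_n$.
\begin{enumerate}
\item Under (A.1), there is $C=C(f_0)$ such that, for every $\tau>0$ and every solution of Problem~\ref{prob1},
\[
\sup_{n\ge0}\|f^n-f_{t_n}\|_{L^1}^2\le C\big(\min\{\tau^2,\tau^{-1}\}+\eps\big)\,.
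\]
\item Under (A.2), if $f_0\ne M$ and $\eps=o(\tau^2)$, then
$\liminf_{\tau\to0}\tau^{-1}\sup_n\|f^n-f_{t_n}\|_{L^1}>0$.
\end{enumerate}
\end{theorem}
Thus optimization errors only add up, with a constant independent of time. For exact steps, the error also vanishes in the stiff limit $C_\gamma\to\infty$ with $\Delta t$ fixed.

\subsection{The particle method}
Fix $T>0$, let $n_T=\lfloor T/\tau\rfloor$, and let $n_*\ge n_T$ be the total number of steps.
\begin{itemize}
\item[(A.3)] For $n<n_*$, $\cS_n$ is a finite set of at least two vector fields on $I_n\times\R^3$, fixed before the particles are drawn. For $s\in\cS_n$, both $s$ and $\nabla s$ are continuous and bounded by $L$.
\end{itemize}
An example is a network with $\tanh$ activation and bounded floating-point weights.

\begin{problem}[JKO particle method]\label{prob2}
Draw $v_1(0),\dots,v_N(0)$ independently from $f_0$ and set $w_i(0)=\log f_0(v_i(0))$. Given the state at $t_n$ and $s\in\cS_n$, solve on $I_n$
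\begin{equation}\label{ode}
\dot v_i=-\frac1N\sum_{j\ne i}k_s(v_i,v_j)\,,\qquad \dot w_i=\frac1N\sum_{j\ne i}(\nabla_v\cdot k_s)(v_i,v_j)\,.
\end{equation}
With $\mu_t=\frac1N\sum_i\delta_{v_i(t)}$ and $H^N=\frac1N\sum_iw_i$, the loss is
\[
J_n(s)=H^N(t_{n+1})-H^N(t_n)+\frac12\int_{I_n}\|\G s\|_{\mu_t}^2\rd t\,.
\]
Choose $s_n\in\cS_n$ by any procedure, advance the state with $s_n$, and set $\eps_n=J_n(s_n)-\min_{\cS_n}J_n$.
\end{problem}
This is \cite[Problem 3]{HW} without self-interaction, with the inner time rescaled to $I_n$, the field divided by $\tau$ and the loss divided by $2\tau$. Under (A.2), let $\sigma=\nabla\log f_t+2\beta_1v$. This is the exact score, up to a term annihilated by $\G$. Define the description length and the best approximation error by
\begin{equation}\label{balpha}
b=\sum_{n<n_*}\log|\cS_n|\,,\qquad
\alpha^2=\sum_{n<n_T}\min_{s\in\cS_n}\int_{I_n}\!\int\big(|s-\sigma|^2+|\nabla(s-\sigma)|^2\big)f_t\rd v\rd t\,.
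\end{equation}

\begin{theorem}\label{thm2}
Assume (A.2) and (A.3). Fix a tolerance $\eps\ge0$ and set
\[
\Delta=\tau+N^{-1/3}+\sqrt{b/N}+\alpha+\sqrt\eps\,.
\]
There are $C=C(f_0,T,L)$ and an event of probability at least $1-C\Delta$, determined by the initial particles, on which every run of Problem~\ref{prob2} with $\sum_{n<n_T}\eps_n\le\eps$ has the following properties.
\begin{enumerate}
\item For $n\le n_T$, \ $\|\mu_{t_n}-f_{t_n}\|_{-1}+|H^N(t_n)-H(f_{t_n})|\le C\Delta$.
\item If also $J_n(s_n)\le0$ for $n_T\le n<n_*$, then for all $n\le n_*$,
\[
\|\mu_{t_n}-f_{t_n}\|_{-1}\le3H(f_T|M)^{1/2}+C\Delta^{1/2}\,.
\]
\end{enumerate}
\end{theorem}
If each network is stored in $B$ bits, then $b\le n_*B$. The term $N^{-1/3}$ cannot be improved, since a measure on $N$ points is at distance at least $cN^{-1/3}$ from a bounded density. The sign condition in part 2 is the one monitored in \cite{HW}, and $H(f_T|M)$ decays faster than any power of $T$.

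\begin{remark}
Some restriction on $\cS_n$ is necessary, as it is for score matching. If $s(v_i)=0$ and $\nabla s(v_i)=-\kappa I$ at all particles, then nothing moves and $J_n(s)=-2\kappa\tau N^{-2}\sum_{i\ne j}|v_i-v_j|^{-1}$. Hence the infimum over all smooth fields is $-\infty$.
\end{remark}

\subsection{A comparison principle}
For a function $\Psi(t,v)$ allowed in \eqref{CE}, define
\[
\Phi_t(\mu)=\frac12\|\tn\Psi_t\|_\mu^2-\int\partial_t\Psi_t\rd\mu\,.
\]
The \emph{cost} of an admissible curve on $I_n$ is $H(\mu_{t_{n+1}})+\frac12\int_{I_n}\|V_t\|_{\mu_t}^2\rd t$. We also set
\[
E=H(\mu_{t_{n+1}})-\int\Psi_{t_{n+1}}\rd\mu_{t_{n+1}}\,,\qquad y=\int_{I_n}\|V_t+\tn\Psi_t\|^2_{\mu_t}\rd t\,.
\]
A solution of \eqref{ode} gives an admissible curve with $V=-\G s$. For such curves, $H$ is to be read as $H^N$.

\begin{lemma}\label{lem:comp}
Let $(\mu,V)$ and $(\hat\mu,\hat V)$ start from the same measure. If the cost of the first exceeds that of the second by at most $\eps'$, then
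\begin{equation}\label{comp}
E+\frac y2\le\hat E+\frac{\hat y}2+\int_{I_n}\big(\Phi_t(\mu_t)-\Phi_t(\hat\mu_t)\big)\rd t+\eps'\,.
\end{equation}
\end{lemma}
\begin{proof}
Expanding the square and using \eqref{CE}, the cost equals
$E+\frac y2-\int_{I_n}\Phi_t(\mu_t)\rd t+\int\Psi_{t_n}\rd\mu_{t_n}$.
\end{proof}

We will take $\Psi$ close to $\ell=\log g$, where $g_t$ is a positive probability density and $\sigma=\nabla\ell+2\beta v$ is bounded for some $\beta$. For $s\in C_b^1$ set
\[
K_s=\frac{(\nabla-\nabla_*)\cdot(k_sgg_*)}{gg_*}=(\nabla-\nabla_*)\cdot k_s+\G\sigma\cdot\G s\,,\qquad
\cL s=\int K_sg_*\rd v_*=\frac1g\nabla\cdot\Big(g\int k_sg_*\rd v_*\Big)\,.
\]
Then $K_s$ is symmetric, $\cL\sigma=Q(g,g)/g$, and
\begin{equation}\label{kbounds}
|k_s|+|z||\nabla k_s|\le C\|\nabla s\|_\infty\,,\qquad |K_s|\le C(1+\|\sigma\|_\infty)\|s\|_{C^1}|z|^{-1}\,.
\end{equation}
Since $k_s\cdot z=0$, radial cutoffs commute with the divergence above. Hence $K_s[g]=(\chi_\rho K_s)[g]=0$.

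\section{Convergence of the JKO scheme}\label{sec3}
In this section $\Delta^2=\tau^2+\eps$, and $\Delta$ is small unless stated otherwise. Constants $C$ depend only on $f_0$. The letter $\Lambda$ denotes a quantity, changing from line to line, that is at most $C_\kappa\Delta^{-\kappa}$ for every $\kappa>0$, uniformly in time.

\subsection{The reference density}
The score of $f_t$ may be unbounded, so we add a small hot Maxwellian to $f_t$. Let $m\propto e^{-\beta|v|^2}$ be the probability density in Lemma~\ref{lem:exact}, and set
\[
g=(1-\theta)f+\theta m\,,\quad\theta=\Delta^p\,,\qquad
\phi=\frac12\int|\G\sigma|^2g_*\rd v_*-\partial_t\ell\,,\qquad r=\cL\sigma-\partial_t\ell\,.
\]
The next two lemmas are proved in Appendix~\ref{appB}.

\begin{lemma}\label{lem:ref}
For a suitable $p\ge4$, and with $\omega(t)=C(\Delta+(1+t)^{-2})$, the following hold for all $t\ge0$.
\begin{enumerate}
\item The functions $\sigma$, $\partial_t\ell$, $\phi$ and each of their derivatives in $(t,v)$ are bounded by $\Lambda$.
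\item $\sup_v\int|K_\sigma|\sqrt{gg_*}\rd v_*+\|\cL\nabla\phi\|_{L^2(g)}\le\omega$.
\item $\int r\rd\mu\le\omega\,h(\mu,g)^2+\Lambda\Delta^3$ for every probability density $\mu$.
\end{enumerate}
\end{lemma}

The curve joining $f^n$ to $f^{n+1}$ need not consist of densities. The second lemma shows that a short curve nevertheless cannot exploit the Coulomb singularity.

\begin{lemma}\label{lem:diag}
Let $g$ be a bounded probability density and $0<\delta\le\rho\le1$. Let $(\mu_t,V_t)$ be admissible on $[t',t'']$, with length $\int\|V_t\|_{\mu_t}\rd t\le\delta$ and $h(\mu_{t'},g)\le\delta$. Let $a$ be a continuous symmetric kernel supported in $|z|\le2\rho$, of class $C^4$ for $z\ne0$, with $|\nabla^ja|\le|z|^{1-j}$ for $0\le j\le4$. Then
\[
\big|a[\mu_{t''}-g]\big|\le C(\|g\|_\infty)\,\delta^2(\rho+\delta^{1/5})\,.
\]
\end{lemma}

\subsection{One step}
Let $E_n=H(f^n|g_{t_n})$. By the definition of $d_L$, there is an admissible curve $(\mu,V)$ on $I_n$ from $f^n$ to $f^{n+1}$ whose cost is minimal, among curves starting at $f^n$, up to $\eps_n+\tau\Delta^3$. On $I_n$ set
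\[
\lambda=t_{n+1}-t\,,\quad\Psi=\ell-\lambda\phi\,,\quad s=\sigma-\lambda\nabla\phi\,,\quad Y=V+\G s\,,\quad y_n=\int_{I_n}\|Y\|_{\mu_t}^2\rd t\,.
\]
Note that $\tn\Psi=\G s$. The corrector $\lambda\phi$ makes the Hamilton--Jacobi residual small:
\begin{equation}\label{HJ}
\zeta:=\frac12\int|\tn\Psi|^2g_*\rd v_*-\partial_t\Psi
=\frac12\int(|\G s|^2-|\G\sigma|^2)g_*\rd v_*+\lambda\partial_t\phi\,,\qquad\|\zeta\|_{C^5}\le\Lambda\tau\,.
\end{equation}
Here and below, integrals against $g_*$ are differentiated in $v$ at fixed $z$, so that no derivative falls on $A$.

\begin{proposition}\label{prop:step}
If $E_n\le\Delta^2|\log\Delta|$, then
\[
E_{n+1}+\frac{y_n}4\le E_n+C(E_n+\Delta^2)\int_{I_n}\omega\rd t+\eps_n+\Lambda\tau\Delta^{15/7}\,.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the competitor.} Let $\eta=\Delta^{2/3}$. Let $\hat\mu_t$ start from $f^n$ and be transported by the velocity $-\int(1-\chi_\eta)k_s\rd\hat\mu_t(v_*)$. The kernel is smooth with bounded derivatives, so Picard iteration gives a flow of diffeomorphisms. The curve is admissible with $\hat V=-(1-\chi_\eta)\G s$.

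Put $\hat E(t)=H(\hat\mu_t|g_t)$, $h=h(\hat\mu_t,g_t)$ and $F=(1-\chi_\eta)K_s$. The Jacobian formula and symmetrization give $\hat E'=\frac12F[\hat\mu]-\int\partial_t\ell\rd\hat\mu$. We have $F[g]=0$, and $\int\chi_\eta K_sg_*\rd v_*$ is $O(\Lambda\eta^2)$ with zero mean under $g$. Therefore
\begin{equation}\label{Ehat}
\hat E'=\frac12F[\hat\mu-g]-\lambda\int\cL\nabla\phi\rd(\hat\mu-g)+\int r\rd\hat\mu+O(\Lambda\eta^2h)\,.
\end{equation}
Write $\hat\mu-g=e^2+2e\sqrt g$ with $\|e\|_{L^2}=h$. For any symmetric kernel $a$, Schur's test gives
\begin{equation}\label{schur}
|a[\hat\mu-g]|\le4h^2\sup_v\int|a|\sqrt{gg_*}\rd v_*+Ch^3\|a\|_\infty\,.
\end{equation}
By Lemma~\ref{lem:ref} and \eqref{kbounds},
\[
\hat E'\le C\omega(h^2+\tau^2)+\Lambda\big(h^3/\eta+\tau h^2+\eta^2h+\Delta^3\big)\,.
\]
As long as $\hat E\le E_n+\Delta^2$, we have $h\le\Lambda\Delta$, and hence
\begin{equation}\label{Ehat2}
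\hat E'\le C\omega(E_n+\Delta^2)+\Lambda\Delta^{7/3}\,.
\end{equation}
The right side integrates to at most $\Lambda\Delta^3<\Delta^2$ over $I_n$, so these bounds hold on all of $I_n$. Moreover $|\G s|^2\le\Lambda|z|$, and $\hat\mu(B)\le2g(B)+2h^2$ for every set $B$. Thus
\[
\hat y=\int_{I_n}\|\chi_\eta\G s\|_{\hat\mu_t}^2\rd t\le\Lambda\tau\eta(\eta^3+\Delta^2)\le\Lambda\tau\Delta^{8/3}\,.
\]

\emph{Step 2: both curves are short.} Since $|\G s|\le\Lambda$ and $|\Phi_t|\le\Lambda$, Lemma~\ref{lem:comp} gives $y_n\le\Lambda\Delta$. Both curves therefore have length at most $\Lambda\Delta$. Also $h(f^n,g_t)\le\sqrt{E_n}+\Lambda\tau\le\Lambda\Delta$ on $I_n$. So Lemma~\ref{lem:diag} applies to both curves with $\delta=\Lambda\Delta$. Since $|\tn\varphi|\le C\|\varphi\|_{C^2}$, we also get
\begin{equation}\label{minus2}
\|\mu_t-g_t\|_{-2}+\|\hat\mu_t-g_t\|_{-2}\le\Lambda\Delta\,.
\end{equation}

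\emph{Step 3: the curves are close to each other.} For vector fields $u,u'\in C_b^k$ with $k\ge1$, Leibniz' rule gives
\begin{equation}\label{kernel}
|\nabla^j(\G u\cdot\G u')|\le C\|u\|_{C^k}\|u'\|_{C^k}\min\{|z|,1\}^{1-j}\,,\qquad0\le j\le k\,.
\end{equation}
Let $\|\varphi\|_{C^5}\le1$ and $a=\tn\varphi\cdot\G s$. Apply Lemma~\ref{lem:diag} to $\chi_1a$, and \eqref{minus2} in each variable to $(1-\chi_1)a$. This gives $|a[\mu-g]|\le\Lambda\Delta^2$, so \eqref{CE} becomes
\begin{equation}\label{lin}
\ddt\int\varphi\rd\mu=(\tn\varphi,Y)_\mu-(\tn\varphi,\G s)_g-a[\mu-g,g]+O(\Lambda\Delta^2)\,.
\end{equation}
The third term is $O(\Lambda\Delta)$ by \eqref{minus2}. The same formula holds for $\hat\mu$, with $\chi_\eta\G s$ in place of $Y$. Subtracting and integrating in time,
\begin{equation}\label{minus5}
\|\mu_t-\hat\mu_t\|_{-5}\le\Lambda\big(\sqrt{\tau y_n}+\Delta^2\big)\,.
\end{equation}

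\emph{Step 4: comparison.} Now let $a=|\G s|^2$. By \eqref{HJ},
\[
\Phi_t(\mu)=\Phi_t(g)+\int\zeta\rd(\mu-g)+\tfrac14a[\mu-g]\,.
\]
Take $\rho=\Delta^{1/7}$. By Lemma~\ref{lem:diag}, the part $\chi_\rho a$ contributes at most $\Lambda\Delta^{15/7}$ for each curve. The part $a'=(1-\chi_\rho)a$ has $\|a'\|_{C^7}\le\Lambda\rho^{-6}$ by \eqref{kernel}. Thus, by \eqref{minus2},
\[
\big|a'[\mu-g]-a'[\hat\mu-g]\big|=\big|a'[\mu-\hat\mu,\mu+\hat\mu-2g]\big|\le\Lambda\rho^{-6}\Delta\|\mu-\hat\mu\|_{-5}\,.
\]
With \eqref{HJ} and \eqref{minus5}, we obtain
\[
\int_{I_n}|\Phi_t(\mu_t)-\Phi_t(\hat\mu_t)|\rd t\le\Lambda\tau\Delta^{1/7}\big(\sqrt{\tau y_n}+\Delta^2\big)\le\frac{y_n}4+\Lambda\tau\Delta^{15/7}\,.
\]
Lemma~\ref{lem:comp} now yields
\begin{equation}\label{step}
E_{n+1}+\frac{y_n}4\le E_n+\int_{I_n}\hat E'\rd t+\eps_n+\Lambda\tau\Delta^{15/7}\,,
\end{equation}
and \eqref{Ehat2} finishes the proof.
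\end{proof}

\subsection{The error bound}
\begin{proof}[Proof of Theorem~\ref{thm1}, part 1]
We first prove the bound $C\Delta^2$, which is trivial unless $\Delta$ is small. Let $n_1$ be the first index with $t_{n_1}\ge\Delta^{-1/10}$. Then $\int_0^{t_{n_1}}\omega\le C$, $\Lambda t_{n_1}\Delta^{15/7}\le C\Delta^2$ and $E_0\le-\log(1-\theta)$. Proposition~\ref{prop:step}, induction and the discrete Gronwall lemma give $E_n\le C\Delta^2$ for $n\le n_1$. This proves the bound up to $n_1$.

At time $t_{n_1}$, Lemma~\ref{lem:exact} gives $\|g-M\|_{L^1}\le C\Delta^4$. Since $g\le Cm$, there is $\kappa\in(0,1)$, depending only on $\beta$, with $\int(g+M)(g/M)^{2\kappa}\le C$. Since also $\int M(g/M)^\kappa\le1$, the Cauchy--Schwarz inequality gives $\int g(g/M)^\kappa\le1+C\Delta^2$. By the Gibbs variational inequality,
\[
H(f^{n_1}|M)=E_{n_1}+\int f^{n_1}\log\frac gM\le\Big(1+\frac1\kappa\Big)E_{n_1}+\frac1\kappa\log\int g\Big(\frac gM\Big)^\kappa\le C\Delta^2\,.
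\]
The choice $\mu=f^n$ in Problem~\ref{prob1} and conservation of energy give
\begin{equation}\label{mono}
H(f^{n+1}|M)\le H(f^n|M)+\eps_n\,.
\end{equation}
Hence, for $n\ge n_1$, both $f^n$ and $f_{t_n}$ are within $C\Delta$ of $M$ in $L^1$.

It remains to prove the bound $C(\tau^{-1}+\eps)$, now for arbitrary $\tau$. The exact solution is an admissible curve with speed $D(f_t)^{1/2}$, where $D(f)=\|\tn\log f\|_f^2=-\ddt H(f)$. Its total length is at most $\sum_{k\ge0}H(f_k|M)^{1/2}<\infty$. Take $\mu=f_t$ in the first step and let $t\to\infty$. This gives $H(f^1|M)\le C/\tau+\eps_0$. We conclude by \eqref{mono} and the bound $H(f_{t_n}|M)\le C/\tau$ for $n\ge1$.
\end{proof}

\subsection{Optimality of the order}
When $g=f$, the function $2\phi$ is the first variation of $D$. It is the analogue of the leading bias found for the Wasserstein scheme in \cite{HH}. We show that the iterates must feel this bias.

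\begin{proof}[Proof of Theorem~\ref{thm1}, part 2]
Suppose that $\sup_n\|f^n-f_{t_n}\|_{L^1}=o(\tau)$ along a sequence $\tau\to0$, and fix $T$. By part 4 of Lemma~\ref{lem:exact}, the conclusions of Lemma~\ref{lem:ref} hold on $[0,T]$ for $g=f$ and $\beta=\beta_1$, with $r=0$ and with constants in place of $\Lambda$ and $\omega$. We use this reference. Proposition~\ref{prop:step} gives $\max_nE_n+\sum_ny_n\le C\tau^2$ on $[0,T]$. Comparing \eqref{lin} with $\ddt\int\varphi f=-(\tn\varphi,\G\sigma)_f$ on each $I_n$ gives
\begin{equation}\label{otau}
\sup_{t\le t_{n_T}}\big(\|\mu_t-f_t\|_{-5}+\|\hat\mu_t-f_t\|_{-5}\big)\le o(\tau)+\Lambda\tau^{3/2}=o(\tau)\,.
\end{equation}

In \eqref{Ehat} we now have $h\le C\tau$. Split $F$ at a fixed radius $\rho$. By \eqref{schur}, $\chi_\rho F$ contributes at most $C\rho^2\tau^2+C\tau^{7/3}$. The rest of $F$ and the function $\cL\nabla\phi$ have bounded derivatives, so they contribute $o(\tau^2)$ by \eqref{otau}. As $\rho$ is arbitrary, $\hat E'=o(\tau^2)$ uniformly. Summing \eqref{step} then gives $\sum_ny_n=o(\tau^2)$.

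Next use \eqref{lin} with the time-dependent test function $\phi$. By \eqref{otau},
\[
\ddt\int\phi\rd(\mu-f)=(\tn\phi,Y)_\mu+\lambda\|\tn\phi\|_f^2+o(\tau)\,.
\]
Integrate over $[0,t_{n_T}]$. The left side and the term with $Y$ give $o(\tau)$, and $\lambda$ has mean $\tau/2$ on each step. Hence $\int_0^T\|\tn\phi\|_f^2\rd t=0$ for every $T$. It follows that
\[
\ddt D(f)=2\int\phi\,\partial_tf=-2(\tn\phi,\G\sigma)_f=0\,.
\]
Since $D(f_t)$ is integrable on $(0,\infty)$, it vanishes. Then $H(f_t|M)$ is constant and tends to zero, so $f_0=M$.
\end{proof}

\section{Convergence of the particle method}\label{sec4}
In this section $g=f$, $\Psi=\ell=\log f$, and $\Delta$ is as in Theorem~\ref{thm2}. Constants depend on $f_0$, $T$ and $L$. By Lemma~\ref{lem:exact}, $\sigma$ and $\partial_t\ell=\cL\sigma$ are bounded on $[0,T]$, together with their derivatives. We may assume that $\Delta$ is small. Write $\bv=(v_1,\dots,v_N)$ and $z_{ij}=v_i-v_j$.

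\subsection{The computed entropy}
A \emph{history} is a deterministic sequence $(s_0,\dots,s_{n-1})$ with $s_k\in\cS_k$ and $n\le n_*$. There are at most $2e^b\le2e^{N\Delta^2}$ histories. For a positive probability density $u$, let
\[
\cE^u(t)=H^N(t)-\int\log u\rd\mu_t\,,\qquad\cE(t)=\cE^{f_t}(t)\,.
\]

\begin{proposition}\label{prop:liou}
For each history, \eqref{ode} defines a flow of diffeomorphisms of the set of configurations with distinct particles. For every measurable $X\ge0$,
\begin{equation}\label{jar}
\mathbb E\big[e^{-N\cE^u(t)}X(\bv(t))\big]=\int X\rd u^{\otimes N}\,.
\end{equation}
In particular, for every measurable set $B$ and every $x\in\R$,
\begin{equation}\label{transfer}
\mathbb P\big(\bv(t)\in B,\ \cE^u(t)\le x\big)\le e^{Nx}u^{\otimes N}(B)\,.
\end{equation}
\end{proposition}
\begin{proof}
The vector field is bounded, and $C^1$ away from collisions. Suppose that a first collision occurs, and take a maximal cluster of at least two particles with the same limit. Let $\bar v$ be its mean and $e=\sum|v_i-\bar v|^2$, summed over the cluster. Interactions inside the cluster do not change $e$, because $k_s$ is antisymmetric and $k_s\cdot z=0$. The other interactions are Lipschitz near the collision time. Hence $|\dot e|\le C'e$ for some finite $C'$, and $e$ cannot reach zero. The same argument applies backward in time.

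The divergence of the vector field on $\R^{3N}$ is $-\sum_i\dot w_i$. By Liouville's formula, the density of the law of $\bv(t)$, evaluated at $\bv(t)$, equals $\exp\sum_iw_i(t)=e^{NH^N(t)}$. This is \eqref{jar}.
\end{proof}

\subsection{Stability and fluctuations}
Let $\hat s_n\in\cS_n$ attain the minimum in \eqref{balpha}; this field is deterministic. On $I_n$, hats denote the solution of \eqref{ode} that starts from the current state and uses $\hat s_n$. Let
\[
P(t)=\max_i\frac1N\sum_{j\ne i}|z_{ij}(t)|^{-1}\,,\qquad P_0=2+\sup_{t\le T}\big\||\cdot|^{-1}*f_t\big\|_\infty\,.
\]
For $t\in I_n$, let $u=\hat s_n-\sigma$ and $\alpha_t^2=\int(|u|^2+|\nabla u|^2)f_t$, and define
\[
F=K_{\hat s_n}+|\G u|^2-\partial_t\ell-\partial_t\ell_*\,,\qquad |F|\le C(1+|z|^{-1})\,.
\]

\begin{lemma}\label{lem:stab}
Suppose that $n<n_T$ and $P(t_n)\le P_0$. Then $\big|\ddt\log|z_{ij}|\big|\le C_0$ on $I_n$ for every field in $\cS_n$, where $C_0=C_0(f_0,T,L)$. Moreover, with
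$\Sigma(t)=\big(N^{-2}\sum_{i\ne j}F(\hat v_i,\hat v_j)\big)_++C\Delta^2$,
\begin{equation}\label{pstep}
\hat\cE(t)\le\cE(t_n)+\int_{t_n}^t\Sigma\,,\qquad\cE(t_{n+1})\le\cE(t_n)+\int_{I_n}\Sigma+\eps_n\,.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{kbounds},
\begin{equation}\label{lip}
|k_s(v,v_*)-k_s(v',v_*')|\le C\|\nabla s\|_\infty\frac{|v-v'|+|v_*-v_*'|}{|v-v_*|}\,.
\end{equation}
Indeed, use the mean value theorem when the fraction is at most $\frac12$, and the bound on $k_s$ otherwise. The mutual interaction of particles $i$ and $j$ does not change $|z_{ij}|$. So $\big|\ddt\log|z_{ij}|\big|\le CP$ and $|\dot P|\le CP^2$. For small $\tau$ this gives $P\le2P_0$ on $I_n$, and the first claim follows.

Let $d(t)=\frac1N\sum_i|v_i-\hat v_i|$. Write $k_{s_n}=k_\sigma+k_{s_n-\sigma}$ and $k_{\hat s_n}=k_\sigma+k_u$, and note that $|k_u|=|z|^{-1/2}|\G u|$. By \eqref{lip}, the Cauchy--Schwarz inequality and the bound on $P$,
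\[
\dot d\le C\big(d+\|\G(s_n-\sigma)\|_{\mu_t}+\|\G u\|_{\hat\mu_t}\big)\,.
\]
Thus $d\le C\sqrt\tau(\sqrt y+\sqrt{\hat y})$, in the notation of Lemma~\ref{lem:comp}. Both $|\G\sigma|^2$ and $\partial_t\ell$ are Lipschitz, so
\[
\int_{I_n}|\Phi_t(\mu_t)-\Phi_t(\hat\mu_t)|\rd t\le C\tau\sup_{I_n}d\le\frac{y+\hat y}2+C\tau^3\,.
\]
Lemma~\ref{lem:comp} gives $\cE(t_{n+1})\le\hat\cE(t_{n+1})+\hat y+\eps_n+C\tau^3$. Finally, \eqref{ode} gives
\[
\hat\cE'+\|\G u\|_{\hat\mu_t}^2=\frac1{2N^2}\sum_{i\ne j}F(\hat v_i,\hat v_j)+O(N^{-1})\,,
\]
and \eqref{pstep} follows.
\end{proof}

We use the inequality of Gin\'e, Lata{\l}a and Zinn \cite{GLZ} in the following weakened form; see also \cite[Section 3.4]{GN}. Let $v_i$ be independent with law $f$. Let $a$ be bounded and symmetric with $\int af_*\rd v_*=0$, and set $\varsigma^2=\sup_v\int a^2f_*\rd v_*$. For an absolute constant $C$ and all $x\ge0$, with probability at least $1-Ce^{-2Nx}$,
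\begin{equation}\label{glz}
\Big|\frac1{N^2}\sum_{i\ne j}a(v_i,v_j)\Big|\le C\varsigma\big(\sqrt{x/N}+x+x^{3/2}\big)+C\|a\|_\infty x^2\,.
\end{equation}

\begin{lemma}\label{lem:dev}
Let $\eta=\Delta^{3/2}$ and $U_t(\bv)=N^{-2}\sum_{|z_{ij}|>\eta}F(v_i,v_j)$. There are measurable functions $Z_t\ge0$ on $\R^{3N}$ such that
\[
U_t\le C\big(\alpha_t^2+\Delta^2+Z_t+Z_t^2/\eta\big)\,,\qquad\int e^{NZ_t}\rd f_t^{\otimes N}\le C\,.
\]
\end{lemma}
\begin{proof}
Since $\cL\sigma=\partial_t\ell$, we have $\int Ff_*\rd v_*=\int(K_u+|\G u|^2)f_*\rd v_*$. The integrand satisfies
\[
|K_u|+|\G u|^2\le C(1+|z|^{-2})\big(|u|+|\nabla u|+|u_*|+|\nabla u_*|\big)\,.
\]
By Schur's test, $\int Ff_*\rd v_*$ has $L^2(f)$ norm at most $C\alpha_t$. Its mean is $|\G u|^2[f]\le C\alpha_t^2$. Removing the region $|z|\le\eta$ changes this function by $O(\eta^2)$. Hence $F_1=\int_{|z|>\eta}Ff_*\rd v_*$ and $F_0=\int F_1f$ satisfy
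\[
\|F_1\|_\infty\le C\,,\qquad\|F_1\|_{L^2(f)}\le C(\alpha_t+\eta^2)\,,\qquad|F_0|\le C(\alpha_t^2+\eta^2)\,.
\]
With $a=F\one_{|z|>\eta}-F_1-F_{1*}+F_0$, we have
\[
U_t=\frac{N-1}N\Big(F_0+\frac2N\sum_i(F_1(v_i)-F_0)\Big)+\frac1{N^2}\sum_{i\ne j}a(v_i,v_j)\,.
\]
Here $\|a\|_\infty\le C/\eta$, and $\varsigma\le C$ because $|z|^{-2}$ is locally integrable. Bernstein's inequality and \eqref{glz} give
\[
f_t^{\otimes N}\big\{U_t>C(\alpha_t^2+\Delta^2+x+x^2/\eta)\big\}\le Ce^{-2Nx}\,,\qquad x\ge0\,.
\]
Let $Z_t(\bv)$ be the least $x\ge0$ for which $\bv$ lies outside this set.
\end{proof}

\subsection{The error bound}
\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $\Gamma=e^{C_0T}$, and fix $r_0\le1$ with $\sup_v\int_{|z|<\Gamma r_0}|z|^{-1}f_{0*}\rd v_*\le1/(2\Gamma)$. We define three events, each with a complement of probability $O(\Delta)$. Note that $N\Delta^3\ge1$, so $e^{-N\Delta^2}\le\Delta$.

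\emph{Event 1: few close pairs initially.} We require
\begin{equation}\label{ev1}
\max_i\frac1N\sum_{j\ne i}\frac{\one_{|z_{ij}(0)|<\Gamma r_0}}{|z_{ij}(0)|}\le\frac1\Gamma\,,\qquad
\frac1{N^2}\sum_{i\ne j}\frac{\one_{|z_{ij}(0)|\le\Gamma\eta}}{|z_{ij}(0)|}\le\Delta^2\,.
\end{equation}
The second sum has mean $O(\eta^2)=O(\Delta^3)$, so Markov's inequality applies. For the first, all distances exceed $N^{-7/9}$ outside an event of probability $CN^{-1/3}$. Truncate the terms at $N^{7/9}$ and condition on $v_i(0)$. Bernstein's inequality then bounds the remaining probability by $Ne^{-cN^{2/9}}$.

\emph{Event 2: the entropy controls the fluctuations.} For $t<t_{n_T}$, let $R_t$ be the maximum of $(Z_t(\bv(t))-\cE(t))_+$ over all histories of length $n_T$. By \eqref{jar}, Lemma~\ref{lem:dev} and the inequality $x_+^2\le2e^x$,
\[
\mathbb E(R_t-2\Delta^2)_+^2\le CN^{-2}e^{b-2N\Delta^2}\le C\Delta^5\,.
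\]
We can therefore require $\int_0^{t_{n_T}}R_t^2\rd t\le C\Delta^4$.

\emph{Event 3: the entropy controls the error.} Let $C_1$ be the constant determined below. For all histories and all $n\le n_T$, we require $\cE(t_n)\ge-2\Delta^2$ and
\begin{equation}\label{ev3}
\cE(t_n)\le C_1\Delta^2\quad\Longrightarrow\quad\|\mu_{t_n}-f_{t_n}\|_{-1}+\Big|\int\ell\rd(\mu_{t_n}-f_{t_n})\Big|+\Big|\int|v|^2\rd\mu_{t_n}-3\Big|\le C_2\Delta\,.
\end{equation}
For the empirical measure $\mu$ of an independent sample from $f_t$, the mean of $\|\mu-f_t\|_{-1}$ is at most $CN^{-1/3}$ \cite[Theorem 1]{FG}. McDiarmid's inequality then gives
\begin{equation}\label{mcd}
f_t^{\otimes N}\big\{\|\mu-f_t\|_{-1}>CN^{-1/3}+x\big\}\le e^{-Nx^2/2}\,.
\end{equation}
The functions $\ell$ and $|v|^2$ grow at most quadratically, so they are subexponential under $f_t$ and Bernstein's inequality applies. Hence, for large $C_2$, the conclusion of \eqref{ev3} fails with $f_{t_n}^{\otimes N}$-probability at most $Ce^{-(C_1+2)N\Delta^2}$. By \eqref{transfer} and a union bound over histories, Event 3 fails with probability at most $Ce^{-N\Delta^2}$.

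\emph{Proof of part 1.} Work on these three events, and consider any run with $\sum_{n<n_T}\eps_n\le\eps$. We show by induction that $\cE(t_n)\le C_1\Delta^2$ and $P(t_n)\le P_0$.

We first check that the entropy bound at $t_n$, together with $P(t_k)\le P_0$ for $k<n$, implies $P(t_n)\le P_0$. By Lemma~\ref{lem:stab}, $|z_{ij}(t_n)|\ge|z_{ij}(0)|/\Gamma$. By \eqref{ev1}, pairs closer than $r_0$ then contribute at most $1$ to $P(t_n)$. For the other pairs, test \eqref{ev3} with $\min\{|v-v_i|^{-1},r_0^{-1}\}$. They contribute at most $P_0-2+C_2\Delta/r_0^2\le P_0-1$. In particular, the induction starts, since $\cE(0)=0$.

Now assume both bounds up to $n<n_T$. On $[0,t_{n+1}]$ set $\Theta(t)=\eps+\int_0^t\Sigma$. By \eqref{pstep}, $\hat\cE(t)\le\Theta(t)$ and $\cE(t_{n+1})\le\Theta(t_{n+1})$. On each step the hatted trajectory belongs to some history, so $Z_t(\hat\bv(t))\le\Theta(t)+R_t$. Since $|\hat z_{ij}(t)|\ge|z_{ij}(0)|/\Gamma$, pairs with $|\hat z_{ij}|\le\eta$ contribute at most $C\Delta^2$ to $\Sigma$, by \eqref{ev1}. Lemma~\ref{lem:dev} gives
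\[
\Theta'\le C\big(\alpha_t^2+\Delta^2+\Theta+R_t+(\Theta^2+R_t^2)/\eta\big)\,.
\]
As long as $\Theta\le\eta$, Gronwall's lemma and Event 2 give $\Theta\le C_1\Delta^2$. This defines $C_1$, independently of $C_2$. Since $C_1\Delta^2<\eta$ for small $\Delta$, the bound holds up to $t_{n+1}$. The induction is complete. Part 1 follows from Event 3 and the identity $H^N=\cE+\int\ell\rd\mu$.

\emph{Proof of part 2.} By part 1 and \eqref{ev3}, $\cE^M(t_{n_T})\le x:=H(f_T|M)+C\Delta$. The particles conserve energy, and $J_n(s_n)\le0$ implies $H^N(t_{n+1})\le H^N(t_n)$. So $\cE^M(t_n)\le x$ for all $n\ge n_T$. Apply \eqref{transfer} and \eqref{mcd} with the density $M$, and sum over histories. Outside a further event of probability $2e^{-N\Delta^2}$,
\[
\|\mu_{t_n}-M\|_{-1}\le CN^{-1/3}+\sqrt{2x+4\Delta^2}\,,\qquad n_T\le n\le n_*\,.
\]
Pinsker's inequality gives $\|f_{t_n}-M\|_{L^1}\le\sqrt{2x}$ for these $n$, and $2\sqrt2<3$.
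\end{proof}

\section{Conclusion and discussion}\label{sec5}
The JKO scheme in the Landau metric is a first-order method for the Coulomb equation, uniformly in time, and its optimization errors accumulate additively. Its particle version converges without fresh samples, provided that the networks approximate the score and their total description length is $o(N)$.

Three limitations should be noted. We do not prove that stochastic gradient descent reaches a given tolerance; the theorems say what follows once an optimizer does. The inner equations \eqref{ode} are solved exactly and with all pairs, so the inner time stepping and the random batch update of \cite{HW} are not covered. Finally, the constant in Theorem~\ref{thm2} depends on $T$, and beyond $T$ we obtain only the weaker bound of part 2.

\appendix
\section{Estimates on the exact solution}\label{appA}
We use the following known facts under (A.1), with $\jv^2=1+|v|^2$ and $\bar A=A*f$.
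\begin{itemize}
\item There is a unique global classical solution. It is Schwartz for $t>0$, and its Fisher information does not increase \cite[Theorem 1.2]{GS}. Gaussian-weighted $H^k$ regularity of the data persists for a short time \cite{HST}, so the Schwartz bounds hold down to $t=0$.
\item Each moment of $f_t$ grows at most linearly, and $H(f_t|M)$ decays faster than any power of $t$ \cite[Lemma 8 and Theorem 2]{CDH}.
\item $\bar A\ge c\jv^{-3}I$, with $c$ depending only on the mass, energy and entropy; see, e.g., \cite{Sil}.
\end{itemize}

\begin{lemma}\label{lem:exact}
Under (A.1), there are $R>0$ and a probability density $m\propto e^{-\beta|v|^2}$ such that the following hold, with constants independent of $t$ in parts 1--3.
\begin{enumerate}
\item Every Schwartz seminorm of $f_t-M$ is $O((1+t)^{-k})$ for every $k$.
\item $f\le Cm^2$ and $Q(f,m)\le Cm\one_{|v|\le R}$.
\item $|\partial_t^i\nabla^jf|\le C_{i,j,q}f^q$ for all $i,j$ and $0<q<1$.
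\item Under (A.2), $\nabla\log f+2\beta_1v$ and $\partial_t\log f$ are bounded with all their derivatives on $[0,T]\times\R^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Interpolating the growth of moments with the decay of $\|f-M\|_{L^1}$ shows that all moments are bounded. The Fisher information bounds $\|f\|_{L^3}$. Hence $\bar A$ and all polynomially weighted $L^2$ norms of $f$ are bounded.

Suppose that all weighted $H^{k-1}$ norms are bounded. A derivative $u$ of order $k$ solves $\partial_tu=\nabla\cdot(\bar A\nabla u+W)$, where $W$ is a sum of products $\nabla^i\bar A\,\nabla^{k+1-i}f$ with $1\le i\le k+1$. Therefore
\[
\ddt\int\jv^{l}|\nabla^kf|^2+c\int\jv^{l-3}|\nabla^{k+1}f|^2\le C\int\jv^{l+3}\big(|\nabla^kf|^2+|W|^2\big)\,.
\]
The symbol of $A$ is $O(|\xi|^{-2})$. So $\nabla^{i+1}\bar A$ is bounded in $L^2$, and $\nabla^i\bar A$ in $L^6$, for $1\le i\le k$. On a unit ball $B$, H\"older's and the Gagliardo--Nirenberg inequalities give, for $0<\iota\le1$,
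\[
\|\nabla^kf\|_{L^2(B)}+\|W\|_{L^2(B)}\le C\big(\|f\|_{W^{k,3}(B)}+\|f\|_{L^\infty(B)}\big)\le\iota\|\nabla^{k+1}f\|_{L^2(B)}+C\iota^{-C}\|f\|_{L^2(B)}\,.
\]
Take $\iota$ to be a small multiple of $\jv^{-3}$, and sum over a covering by unit balls. Then $X=\int\jv^l|\nabla^kf|^2$ satisfies $X'+X\le C$. By induction, $f_t$ is bounded in the Schwartz class. Interpolation with the $L^1$ decay proves part 1. In particular $|\nabla\bar A|\le C\jv^{-2}$, and all derivatives of $\bar A$ are bounded.

2. Since $A(z)v=A(z)v_*$, we have $\bar Av\cdot v\le C\jv^{-1}$. Also $\operatorname{tr}\bar A\ge c\jv^{-1}$. For every sufficiently small $\beta'>0$,
\[
e^{\beta'|v|^2}Q(f,e^{-\beta'|v|^2})=4\beta'^2\bar Av\cdot v-2\beta'\operatorname{tr}\bar A+8\pi f
\]
is therefore bounded, and negative outside a ball independent of $t$. Fix a small $\beta\le\beta_0/2$. The choice $\beta'=\beta$ gives the second claim. The choice $\beta'=2\beta$ and the maximum principle outside the ball give the first.

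3. Let $\mathcal P=\partial_t-\bar A:\nabla^2$ and $\psi=f+\iota$ with $0<\iota\le1$, so that $\mathcal P\psi\ge0$. Set
\[
X_j=|\nabla^jf|^2\psi^{-q}\,,\qquad
\mathcal D_j=\psi^{-q}\big(|\bar A^{1/2}\nabla(\nabla^jf)|^2+|\nabla^jf|^2|\bar A^{1/2}\nabla\log\psi|^2\big)\,.
\]
Then $\mathcal D_j\ge c\jv^{-3}X_{j+1}$ and $|\bar A^{1/2}\nabla X_j|^2\le CX_j\mathcal D_j$. The Hessian of $(x,\psi)\mapsto|x|^2\psi^{-q}$ in the direction $(\xi,\psi\xi')$ is
\[
\psi^{-q}\big(2|\xi|^2-4q\,\xi'x\cdot\xi+q(q+1)|x|^2\xi'^2\big)\ge c_q\psi^{-q}\big(|\xi|^2+|x|^2\xi'^2\big)\,,
\]
because $0<q<1$. Since $|\mathcal P\nabla^jf|\le C\jv^{-2}|\nabla^{j+1}f|+C\sum_{i\le j}|\nabla^if|$, the chain rule gives
\[
\mathcal PX_j\le-c\mathcal D_j+C\sum_{i\le j}X_i\,.
\]
On $[0,1]$ take $X=\sum_{j\le k}X_j$. On any other interval $[t',t'+1]$ take $X=\sum_{j\le k}\gamma^jX_j$, where $\gamma=c'(t-t')\jv^{-3}$ and $c'$ is small. The term $(\partial_t\gamma^j)X_j$ is absorbed by $\gamma^{j-1}\mathcal D_{j-1}$. The velocity derivatives of $\gamma^j$ produce terms bounded by $C\gamma^j(X_j+\sqrt{X_j\mathcal D_j})$. So $\mathcal PX\le CX$ in both cases.

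Initially $X\le C\psi$, by (A.1) in the first case and because $X=X_0$ in the second. Also $X\to0$ as $|v|\to\infty$. The maximum principle gives $X\le C\psi$ on the whole interval. Letting $\iota\to0$, we get $|\nabla^jf|^2\le C\jv^{3j}f^{1+q}$ for all $t$. By part 2, the weight costs an arbitrarily small power of $f$. Time derivatives are then bounded by using the equation.

4. The ratio $u=f/f_0$ solves
\[
\mathcal P'u:=\mathcal Pu-2\bar A\nabla\log f_0\cdot\nabla u-\frac{Q(f,f_0)}{f_0}u=0\,,\qquad u(0)=1\,.
\]
By (A.2) and $A(z)v=A(z)v_*$, the coefficients are bounded with all their derivatives. As $|\nabla\bar A|^2\le C\jv^{-3}$, the sum $X=\sum_{j\le k}|\nabla^ju|^2$ satisfies $\mathcal P'X\le CX$. Both $u$ and $X$ are $O(e^{C|v|^2})$, so the maximum principle applies. It gives $e^{-Ct}\le u\le e^{Ct}$ and $X\le e^{Ct}$. Together with the equation for $u$, this proves part 4.
\end{proof}

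\section{Lemmas for Theorem~\ref{thm1}}\label{appB}
\begin{proof}[Proof of Lemma~\ref{lem:ref}]
1. By parts 2 and 3 of Lemma~\ref{lem:exact}, each derivative of positive order of $g/m=\theta+(1-\theta)f/m$ is bounded by $C_q(f/m)^q$, for every $q<1$. Since $g/m\ge\theta$, a derivative of order $j\ge1$ of $\log(g/m)$ is bounded by $C_q\theta^{-j(1-q)}$. This proves the claim for $\sigma$ and $\partial_t\ell$, and hence for $\phi$.

2. Call a function $u$ \emph{small} if, for all $j$ and $\kappa>0$, there are $c,C>0$ independent of $\theta$ and $t$ with
\[
|\nabla^ju|\le C\big(\theta^c+(1+t)^{-2}\big)g^{-\kappa}\,.
\]
We have $g\le Cm$ and $|\partial_t^i\nabla^jg|\le C_qg^q$ for all $q<1$. Hence small functions are stable under products, differentiation, multiplication by $\nabla\ell$ or $A*g$, and the map $u\mapsto A*(gu)$.

Consider $\xi=(\nabla g+vg)/g$ and $\partial_t\ell=(1-\theta)Q(f,f)/g$. Their derivatives are bounded by $Cg^{-\kappa}$ for every $\kappa>0$. The numerators vanish at $M$, so these derivatives are also bounded by $C(\theta+(1+t)^{-k})g^{-2}$ for every $k$. A weighted geometric mean of the two bounds shows that $\xi$ and $\partial_t\ell$ are small. Since $\G\sigma=\G\xi$, expanding the square shows that $\phi$ is small, and so is $\cL\nabla\phi$. Moreover,
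\[
|K_\sigma|=|K_\xi|\le C\big(\theta^c+(1+t)^{-2}\big)\big(|z|^{-1}+|z|^{-2}\big)(gg_*)^{-1/4}\,.
\]
The claim follows once $p$ is so large that $\theta^c\le\Delta$.

3. By bilinearity, $gr=Q(g,g)-\partial_tg=\theta Q(m-f,g)+\theta Q(f,m)$. Using $\nabla\ell=\sigma-2\beta v$ and $A(z)v=A(z)v_*$, part 1 gives $|Q(m-f,g)|\le\Lambda g$. By part 2 of Lemma~\ref{lem:exact},
\[
r\le\Lambda\theta+C\one_{|v|\le R}\,\theta m/g\,.
\]
After a fixed time, $g\ge c$ on $|v|\le R$, and so $r\le\Lambda\theta$. Before that time, use $\theta m\le g$ and $\mu\le2g+2(\sqrt\mu-\sqrt g)^2$. They give $\int(\theta m/g)\rd\mu\le2\theta+2h(\mu,g)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
\emph{Step 1: mass cannot concentrate.} Let
\[
\mathfrak m(R)=\sup_{t,x}\mu_t(B_R(x))\,,\qquad\mathfrak p(R)=\sup_{t,x}\int\frac{\rd\mu_t(v)}{|v-x|+R}\,.
\]
Let $\varphi=\chi(|v-x|/R)$. Then $|\tn\varphi|^2\le CR^{-2}(|z|+R)^{-1}$, and $\tn\varphi$ vanishes unless $v$ or $v_*$ lies in $B_{2R}(x)$. Since $\mathfrak m(2R)\le C\mathfrak m(R)$, \eqref{CE} gives
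$\mathfrak m(R)\le C(R^3+\delta^2)+C\delta R^{-1}\sqrt{\mathfrak p(R)\mathfrak m(R)}$. Hence
\begin{equation}\label{conc}
\mathfrak m(R)\le C\big(R^3+\delta^2+\delta^2R^{-2}\mathfrak p(R)\big)\,.
\end{equation}
First use $\mathfrak p(R)\le1/R$ for $R\ge\delta^{1/3}$. Since $\mathfrak m$ is monotone, $\mathfrak m(R)\le C(R^3+\delta)$ for all $R$. A dyadic sum then gives $\mathfrak p(\delta)\le C$. Now use \eqref{conc} again, for $R\ge\delta^{2/5}$. This and another dyadic sum give
\begin{equation}\label{conc2}
\mathfrak m(R)\le C(R^3+\delta^{6/5})\quad\text{for all }R\,,\qquad
\sup_{t,x}\int_{B_{4\rho}(x)}\frac{\rd\mu_t(v)}{|v-x|+\delta}\le C(\rho^2+\delta^{1/5})\,.
\end{equation}
In particular, $|(\chi_\delta a)[\mu_{t''}-g]|\le C\delta\cdot\delta^{6/5}$. It remains to treat $a'=(1-\chi_\delta)a$.

\emph{Step 2: a local bound on the displacement.} For $\varphi\in C_b^2$, let $\varphi^\sharp(v)=\sup_{B_\delta(v)}(|\nabla\varphi|+\delta|\nabla^2\varphi|)$. Then $|\tn\varphi|\le C(|z|+\delta)^{-1/2}(\varphi^\sharp+\varphi^\sharp_*)$. Set
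\[
W_t(v)=\int\frac{|V_t(v,v_*)|+|V_t(v_*,v)|}{(|z|+\delta)^{1/2}}\rd\mu_t(v_*)\,,\qquad\pi=\int_{t'}^{t''}W_t\mu_t\rd t\,.
\]
Since $\mathfrak p(\delta)\le C$, we have $\int\|W_t\|_{L^2(\mu_t)}\rd t\le C\delta$. By \eqref{CE}, the measure $\nu=\mu_{t''}-\mu_{t'}$ satisfies
\begin{equation}\label{sharp}
\Big|\int\varphi\rd\nu\Big|\le C\int\varphi^\sharp\rd\pi\,.
\end{equation}

\emph{Step 3: expansion.} With $\nu_0=\mu_{t'}-g$, we have $a'[\mu_{t''}-g]=a'[\nu_0]+2a'[\nu,\nu_0]+a'[\nu]$ and $\|\nu_0\|_{L^1}\le2\delta$. The first term is at most $C\rho\delta^2$ in absolute value. For the second, apply \eqref{sharp} to $a'(\cdot,v_*)$:
\[
|a'[\nu,\nu_0]|\le C\delta\sup_x\pi(B_{3\rho}(x))\le C\delta^2\mathfrak m(3\rho)^{1/2}\le C\delta^2(\rho+\delta^{1/5})\,.
\]
For the third, let $\varphi(v)=\int a'(v,v_*)\rd\nu(v_*)$. Applying \eqref{sharp} in the variable $v_*$ to $\nabla_va'$ and $\nabla_v^2a'$ gives
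\[
\varphi^\sharp(v)\le C\int_{|z|\le4\rho}\frac{\rd\pi(v_*)}{|z|+\delta}\,.
\]
A second use of \eqref{sharp}, followed by Schur's test with \eqref{conc2}, yields
\[
|a'[\nu]|\le C\iint_{|z|\le4\rho}\frac{\rd\pi\rd\pi_*}{|z|+\delta}
\le C(\rho^2+\delta^{1/5})\Big(\int\|W_t\|_{L^2(\mu_t)}\rd t\Big)^2\le C\delta^2(\rho+\delta^{1/5})\,.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{CDH} K. Carrapatoso, L. Desvillettes and L. He. Estimates for the large time behavior of the Landau equation in the Coulomb case. \emph{Arch. Ration. Mech. Anal.} 224, 2017.
\bibitem{CDDW} J. A. Carrillo, M. G. Delgadino, L. Desvillettes and J. Wu. The Landau equation as a gradient flow. \emph{Anal. PDE} 17, 2024.
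\bibitem{CDW} J. A. Carrillo, M. G. Delgadino and J. Wu. Convergence of a particle method for a regularized spatially homogeneous Landau equation. \emph{Math. Models Methods Appl. Sci.} 33, 2023.
\bibitem{CHWW} J. A. Carrillo, J. Hu, L. Wang and J. Wu. A particle method for the homogeneous Landau equation. \emph{J. Comput. Phys. X} 7, 2020.
\bibitem{DNV} S. Di Marino, E. Naldi and S. Villa. Inexact JKO and proximal-gradient algorithms in the Wasserstein space. arXiv:2505.23517.
\bibitem{DH} M. H. Duong and Z. He. Gradient flow approach to Landau equation: a cross-product structure. arXiv:2609.07466.
\bibitem{FW} X. Feng and Z. Wang. Quantitative Kac's particle approximation for the Landau equation with Coulomb interactions. arXiv:2612.05077.
\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
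\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a and J. Zinn. Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, Birkh\"auser, 2000.
\bibitem{GN} E. Gin\'e and R. Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.
\bibitem{GS} N. Guillen and L. Silvestre. The Landau equation does not blow up. \emph{Acta Math.} 234, 2025.
\bibitem{HH} P. Halmos and B. Hanin. Implicit bias of the JKO scheme. arXiv:2511.14827.
\bibitem{Hau} M. Hauray. Wasserstein distances for vortices approximation of Euler-type equations. \emph{Math. Models Methods Appl. Sci.} 19, 2009.
\bibitem{HST} C. Henderson, S. Snelson and A. Tarfulea. Local existence, lower mass bounds, and a new continuation criterion for the Landau equation. \emph{J. Differential Equations} 266, 2019.
\bibitem{HW} Y. Huang and L. Wang. JKO for Landau: a variational particle method for homogeneous Landau equation. arXiv:2409.12296.
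\bibitem{HW2} Y. Huang and L. Wang. A score-based particle method for homogeneous Landau equation. arXiv:2405.05187.
\bibitem{HW3} Y. Huang and L. Wang. Asymptotic-preserving deterministic particle methods for collisional plasma models. arXiv:2604.09484.
\bibitem{Ilin} V. Ilin. Stability of the spatially homogeneous Landau equation in relative entropy and applications to score-based numerical methods. arXiv:2510.15089.
\bibitem{IHW} V. Ilin, J. Hu and Z. Wang. Transport based particle methods for the Fokker--Planck--Landau equation. arXiv:2405.10392.
\bibitem{JW} P.-E. Jabin and Z. Wang. Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels. \emph{Invent. Math.} 214, 2018.
\bibitem{Jar} C. Jarzynski. Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.} 78, 1997.
\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.
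\bibitem{KLS} Y. Kim, D. Lee and S.-J. Son. Convergence of a particle approximation for the Landau equation with very soft and Coulomb potentials. arXiv:2610.25780.
\bibitem{Sil} L. Silvestre. Upper bounds for parabolic equations and the Landau equation. \emph{J. Differential Equations} 262, 2017.
\bibitem{Tab} C. Tabary. Weak-strong uniqueness for the Landau equation by a relative entropy method. arXiv:2505.21120.
\bibitem{Vil} C. Villani. On a new class of weak solutions to the spatially homogeneous Boltzmann and Landau equations. \emph{Arch. Ration. Mech. Anal.} 143, 1998.
\end{thebibliography}
\end{document}
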